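# Exact Formulations of Compact Sets with $2n+2$ Smooth Concave Univariate Equalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method of Gugat et al. applies to mixed-integer models whose only nonlinear constraints are equalities $y=f(t)$, with $f$ univariate, strictly monotone, and strictly convex or concave. We ask which sets such models describe when auxiliary variables are allowed, and how many nonlinear equalities they need. We show that every compact subset of $\mathbb R^n$ has an exact formulation with $2n+2$ such equalities and no integer variables. The functions can be chosen $C^\infty$ with nowhere vanishing second derivative. For functions of this kind and $n\ge2$, the number $2n+2$ is optimal, however many linear constraints and bounded integer variables are used. It is needed for an explicit fractal graph and, if $n\ge3$, for the graph of every smooth function on a cube that satisfies no algebraic differential equation on any open set. If the constraint functions need only be differentiable, we prove a worst-case lower bound of $2n$. The results concern exact representability and give no running time bounds.

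*2020 Mathematics Subject Classification.* 90C11, 90C26, 26B40.

*Key words and phrases.* Mixed-Integer Nonlinear Optimization, Representability, Extended Formulations, Separable Programming, Superpositions.

## 1. Introduction

Global methods for mixed-integer nonlinear problems (MINLPs) usually work on a normal form, in which a large linear system is coupled to a list of simple nonlinear constraints. The normal form decides which problems a method can accept. The length of the list decides how many relaxations have to be built and refined.

Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst [5] use a particularly narrow normal form. Each nonlinear constraint ties one variable to another through a monotone function that is strictly convex or strictly concave. In return, these functions may be black boxes, such as solution maps of differential equations. The authors regard their assumptions as strong. They note that splitting a function into a difference of admissible functions enlarges the scope of the method, and later methods were designed for univariate and multivariate Lipschitz nonlinearities [4, 14].

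This raises the question of how far the original model reaches once arbitrary auxiliary variables are admitted. One might expect a severe limitation, because smooth multivariate functions are in general not superpositions of smooth univariate ones [20].

We obtain three results. First, there is no limitation: every compact set in $\mathbb R^n$ is the projection of a feasible set of the model with $2n+2$ nonlinear equalities. Their functions are smooth and increasing, with negative second derivative. For sets in a fixed cube, only one of them depends on the set. Second, under the assumptions of [5], some compact sets need at least $2n$ equalities. Third, for smooth functions with nowhere vanishing second derivative and $n\ge2$, the worst-case number is exactly $2n+2$.

Section 2 fixes the model and discusses related work. The formulation is constructed in Section 3, and the two lower bounds are proved in Sections 4 and 5. Section 6 contains consequences and examples, and Section 7 names the remaining gap.

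## 2. Problem Statement

The problems of [5] have the form

$$
\min_z\ c^\top z\quad\text{s.t.}\quad z\in\mathcal P,\qquad z_i\in\mathbb Z\ \ (i\in\mathcal I),\qquad z_{d_2}=f_d(z_{d_1})\ \ (d\in\mathcal D). \tag{1}
$$

The polytope $\mathcal P$ collects the linear constraints and the finite variable bounds, and $\mathcal D$ is a finite set of index pairs $d=(d_1,d_2)$. We consider two classes of functions. The first is that of [5].

**Assumption 1.** *Each $f_d:\mathbb R\to\mathbb R$ has a bounded derivative, is strictly monotone, and is either strictly convex or strictly concave.*

**Assumption 2.** *Assumption 1 holds, each $f_d$ is $C^\infty$, and $f_d''$ has no zero.*

Under Assumption 1, $f_d'$ is automatically continuous and strictly monotone. Throughout, "smooth" means $C^\infty$.

**Definition 1.** *A* formulation *of $S\subset\mathbb R^n$ is a constraint system as in (1) whose feasible set has $S$ as its projection onto the first $n$ variables. Its* size *is $|\mathcal D|$. For $i=1,2$, let $m_i(S)$ be the least size of a formulation of $S$ that satisfies Assumption $i$.*

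Thus $m_1(S)\le m_2(S)$. Linear constraints and auxiliary variables, continuous or integer, are not counted. Only compact sets can have a formulation.

**Example 1.** Fix a smooth function $q$ with $0<q'<10$ and $q''<0$ on $\mathbb R$, and with $q(u)=5u-u^2$ on $[-2,2]$. Let $K\subset[-1,1]$ be compact. Every closed set is the zero set of a smooth nonnegative function. After applying a cutoff and scaling, we obtain a smooth $e_K\ge0$, supported in $[-2,2]$, such that

$$
\{u\in[-1,1]:e_K(u)=0\}=K,\qquad |e_K'|,\ |e_K''|\le\tfrac12 .
$$

The functions $q\pm e_K$ are increasing and concave and satisfy Assumption 2. The equalities $y=q(x)$ and $y=q(x)+e_K(x)$ with $x\in[-1,1]$ describe $K$. Hence $m_2(K)\le2$ for every compact subset of the line.

We now place the question in the literature. Representability has been studied for mixed-integer linear models [7] and mixed-integer convex models [11]. A compact set is mixed-integer convex representable exactly if it is a finite union of compact convex sets [21]. Our results show how much changes when convex inequalities are replaced by equalities.

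Every closed set can be described by a difference of *multivariate* convex functions [18]. Factorable programs have exact separable reformulations whose size grows with the defining expressions [12], and general continuous programs have approximate ones [10].

Kolmogorov's theorem [9] gives exact separable descriptions of continuous functions whose size depends only on the dimension. Its number of outer terms is optimal [17]. However, its univariate functions cannot in general be smooth [20], and the $C^2$ version in [16] is approximate. Our formulation avoids this obstruction because its auxiliary variables are only constrained to exist. They need not depend smoothly on the original variables.

Several ingredients of the proofs are classical. Encoding several coordinates in one point of a Cantor set is common in work on superpositions; see [15]. Lemma 1 adapts the construction of thin sets by Kronecker's theorem [8], and thin sets with large sums were exploited by Varopoulos [19]. Lemma 6 is Hilbert's parameter count [6]; see also [13]. The last step of Theorem 3 is the uniqueness argument along characteristics for hyperbolic systems [3].

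## 3. A Universal Formulation

Fix real numbers $c_0=1,c_1,\dots,c_n$ that are linearly independent over $\mathbb Q$. Put $\delta=1/(2n+2)$ and $Q=[-\delta,\delta]^n$. With the convention $x_0=0$, define a linear bijection $(x,\tau)\mapsto t(x,\tau)$ of $\mathbb R^{n+1}$ by

$$
t_j(x,\tau)=x_j+c_j\tau,\qquad j=0,\dots,n .
$$

We need a product set that is large enough to cover $Q$, although its points are determined by their coordinate sum.

**Lemma 1.** *There are compact sets $K_0,\dots,K_n\subset[-2\delta,2\delta]$ with the following properties.*

*(a) For every $x\in Q$ there is a $\tau$ with $t(x,\tau)\in K_0\times\dots\times K_n$.*

*(b) The map $t\mapsto t_0+\dots+t_n$ is injective on $K_0\times\dots\times K_n$.*

*Proof.* We construct decreasing sets $K_j^i$, each a finite union of closed intervals. We maintain the property that for every $x\in Q$ some $t(x,\tau)$ lies in the interior of $\prod_jK_j^i$. For $K_j^0=[-2\delta,2\delta]$, take $\tau=0$.

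Suppose that stage $i$ is given. By compactness of $Q$, there is an $\eta>0$ such that, for each $x\in Q$, the point $t(x,\tau)$ stays in this interior for $\tau$ in an interval of length $\eta$.

Choose an integer $L\ge2$ that bounds the number of components of every $K_j^i$. Give the components $I$ of $K_j^i$ distinct labels $\nu_j(I)\in\{0,\dots,L-1\}$, and set

$$
\beta_j(I)=\nu_j(I)L^{j-n-1},\qquad \rho=\frac{L^{-n-1}}{3(n+1)} .
$$

For different tuples of components, the sums $\sum_j\beta_j(I_j)$ are different multiples of $L^{-n-1}$ in $[0,1)$.

Write $\|u\|=\operatorname{dist}(u,\mathbb Z)$. By Kronecker's theorem, the line with direction $(c_0,\dots,c_n)$ is dense in $(\mathbb R/\mathbb Z)^{n+1}$. By compactness, a segment of this line of some parameter length $T$ has maximum-norm distance less than $\rho$ from every point of the torus. The same holds for every translate of the segment. Choose $\lambda\ge\max\{T/\eta,i+1\}$ and put

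$$
K_j^{i+1}=\bigcup_I\{u\in I:\|\lambda u-\beta_j(I)\|\le\rho\},
$$

where $I$ runs over the components of $K_j^i$.

Fix $x\in Q$ and let $\tau$ run through its interval of length $\eta$. Then $t(x,\tau)$ stays in the interior of one box $\prod_jI_j$, while $\lambda t(x,\tau)$ covers a segment of parameter length at least $T$. For some $\tau$ we therefore have $\|\lambda t_j-\beta_j(I_j)\|<\rho$ for all $j$. This proves the required property at stage $i+1$.

Let $K_j=\bigcap_iK_j^i$. Part (a) follows by compactness. For (b), let $t,t'\in\prod_jK_j$ have the same sum. Let $I_j$ and $I_j'$ be the components at stage $i$ that contain $t_j$ and $t_j'$. Then

$$
\Big\|\sum_j\beta_j(I_j)-\sum_j\beta_j(I_j')\Big\|\le2(n+1)\rho<L^{-n-1}.
$$

Hence $I_j=I_j'$ for all $j$. Components at stage $i\ge1$ have length at most $1/i$, so $t=t'$. $\square$

**Theorem 1.** *Every compact $S\subset\mathbb R^n$ satisfies $m_2(S)\le2n+2$. The formulation has no integer variables, and all its functions are increasing and concave. For sets in a fixed cube, the linear constraints and $2n+1$ of the functions are independent of $S$.*

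*Proof.* After an affine change of variables, $S\subset Q$. Let $H$ be an orthogonal matrix of order $n+1$ whose row with index $0$ is $(1,\dots,1)/\sqrt{n+1}$. Define the compact set

$$
K=\Big\{(Ht(x,\tau))_0:\ x\in S,\ t(x,\tau)\in\textstyle\prod_jK_j\Big\}\subset[-1,1].
$$

With the functions of Example 1, consider the system

$$
\begin{aligned}
&t=t(x,\tau),\quad s=Ht,\quad x\in Q,\quad t,s\in[-1,1]^{n+1},\\
&y_j=q(t_j)+e_{K_j}(t_j)\qquad(j=0,\dots,n),\\
&z_0=q(s_0)-e_K(s_0),\qquad z_j=q(s_j)\qquad(j=1,\dots,n),\\
&\sum_{j=0}^n(y_j-5t_j)=\sum_{j=0}^n(z_j-5s_j).
\end{aligned} \tag{2}
$$

It has $2n+2$ nonlinear equalities and implies bounds on all variables that do not depend on $S$. Since $\sum_jt_j^2=\sum_js_j^2$, its last equation reduces to

$$
\sum_{j=0}^ne_{K_j}(t_j)+e_K(s_0)=0 .
$$

All terms are nonnegative, so this means $t\in\prod_jK_j$ and $s_0\in K$.

If $x\in S$, Lemma 1(a) provides such a point, and $|t|_2\le1$ gives the bounds on $t$ and $s$. Conversely, let $(x,\tau)$ be part of a solution. By the definition of $K$, there are $\tilde x\in S$ and $\tilde\tau$ such that $t(\tilde x,\tilde\tau)\in\prod_jK_j$ has the same sum as $t(x,\tau)$. Lemma 1(b) gives $x=\tilde x\in S$. $\square$

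System (2) works in $n+1$ dimensions and spends two functions per dimension to cancel curvature. Section 4 shows that the factor two is unavoidable. Section 5 shows that, under Assumption 2 and for $n\ge2$, so is the additional dimension.

## 4. A Lower Bound under Assumption 1

In this section $S\subset\mathbb R^n$ is nonempty and compact, and we are given a formulation of $S$ satisfying Assumption 1. A *portion* of $S$ is a nonempty relatively open subset.

### 4.1. Localization

We write $u=(x,t)\in\mathbb R^n\times\mathbb R^m$ and $\pi(u)=x$. A *chart* with $m$ functions consists of an open set $O\subset\mathbb R^{n+m}$ and a map

$$
\Phi(x,t)=Ex+Bt+Cf(t)-b,\qquad f(t)=(f_1(t_1),\dots,f_m(t_m)),
$$

where $E,B,C$ are constant matrices and the $f_d$ are taken from the given formulation. For $Z=\{u\in O:\Phi(u)=0\}$, we require that $\pi(Z)$ lies in $S$ and contains a portion of $S$.

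**Lemma 2.** *There are a chart with $m\le|\mathcal D|$ functions and a nonempty compact set $G_0\subset Z$ with the following properties.*

*(a) For every nonempty relatively open $G\subset G_0$, the set $\pi(G)$ contains a portion.*

*(b) No set $\pi(Z\cap\{t_d=\mathrm{const}\})$ contains a portion.*

*Proof.* Fix the integer variables in (1). Map the remaining polytope to the space of $x$, the arguments of the functions, and their values. This gives finitely many polytopes, and $x\in S$ holds exactly if $(x,t,f(t))$ lies in one of them for some $t$.

Split the polytopes into the relative interiors of their faces. Each of these is the intersection of an affine space with an open set. Thus $S$ is a finite union of sets $\pi(Z)$ with $Z$ of the above form. Each $Z$ is a countable union of compact sets, so Baire's theorem shows that some $\pi(Z)$ contains a portion. Hence charts exist.

Choose a chart with $m$ minimal. Then (b) holds, since otherwise substituting the constant for $t_d$ would give a chart with $m-1$ functions.

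By Baire's theorem again, a compact subset of $Z$ projects onto the closure $S_0$ of a portion. By Zorn's lemma and compactness, there is a minimal compact $G_0\subset Z$ with $\pi(G_0)=S_0$. For $G$ as in (a), the set $S_0\setminus\pi(G_0\setminus G)$ is nonempty, open in $S_0$, and contained in $\pi(G)$. It therefore contains a portion. $\square$

We fix this chart and call the nonempty relatively open subsets of $G_0$ *pieces*. To *shrink* a piece $G$ is to replace it by a smaller piece. Whenever we restrict attention to a neighborhood of a point of $G$, we shrink $G$ accordingly. By Lemma 2, no $t_d$ is constant on a piece.

### 4.2. Positions and slopes

The Jacobian of $\Phi$ depends only on the vector of slopes $p(u)=(f_d'(t_d))_d$. It equals

$$
J(p)=[\,E,\ B+C\operatorname{diag}(p)\,].
$$

Let $V=\ker J(p)$, and write $v_d$ for the $t_d$-component of $v\in V$. We denote the columns of $B$ and $C$ by $B_d$ and $C_d$. For $A\subset\{1,\dots,m\}$, let $J_A$ consist of $E$ and the columns $B_d+p_dC_d$ with $d\in A$. We identify its kernel with

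$$
V^A=\{v\in V:v_d=0\text{ for all }d\notin A\}.
$$

A subscript $D$ on a vector or subspace denotes projection onto the components $d\in D$.

The next lemma says that positions and slopes share a common budget of dimensions.

**Lemma 3.** *There are a piece $G$, a semialgebraic manifold $W\supset p(G)$, and a partition $\{1,\dots,m\}=D\cup A$ with the following properties.*

*(a) Locally, $W$ is defined by polynomials that vanish on $W$ and have independent gradients. Every minor of $[J(p),C]$ vanishes identically or nowhere on $W$. Every coordinate projection has constant rank on $W$.*

*(b) For $p\in W$, the equation $y^\top J_A(p)=0$ implies $y^\top C_d=0$ for all $d\in A$.*

*(c) For $p\in W$, we have $\dim(T_pW)_D+\dim V_D\le|D|$.*

*Proof.* Choose a minimal real algebraic set $X\subset\mathbb R^m$ that contains $p(G)$ for some piece $G$. It is irreducible. Indeed, if $X=X_1\cup X_2$ with proper algebraic subsets, then $G\setminus p^{-1}(X_1)$ would be a piece mapped into $X_2$.

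The conditions in (a) hold on the complement $W$ of a proper algebraic subset of $X$; see [2, Chapter 3]. By minimality of $X$, we can shrink $G$ so that $p(G)\subset W$. By (a), it suffices to prove (b) and (c) at one point $p\in W$.

Let $A$ be any index set, and let $y^\top J_A(p)=0$, $v\in V^A$, and $\omega\in T_pW$. Since $J_A$ has constant rank on $W$, the vector $v$ extends to a smooth family of kernel vectors along a curve in $W$ with velocity $\omega$. Differentiating $J_Av=0$ and multiplying by $y^\top$ gives

$$
\sum_{d\in A}(y^\top C_d)\,\omega_dv_d=0. \tag{3}
$$

Start with $A_1=\{1,\dots,m\}$. If (b) fails for $A_i$, choose a vector $y$ that violates it and set

$$
D_i=\{d\in A_i:y^\top C_d\ne0\},\qquad A_{i+1}=A_i\setminus D_i .
$$

By (3), the spaces $(T_pW)_{D_i}$ and $(V^{A_i})_{D_i}$ are orthogonal for a nondegenerate bilinear form on $\mathbb R^{D_i}$. Hence

$$
\dim(T_pW)_{D_i}+\dim V^{A_i}-\dim V^{A_{i+1}}\le|D_i| .
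$$

The process ends with a set $A$ that satisfies (b). Put $D=\bigcup_iD_i$. Summing the inequalities and using $\dim V_D=\dim V-\dim V^A$ gives (c). $\square$

**Lemma 4.** *Let $u\in G$. After an invertible linear change of the equations, $\Phi=(\Phi_1,\Phi_2)$, where $\Phi_1$ depends only on $t_D$ and where, near $u$, the set $Y=\{\Phi_2=0\}$ is a manifold with coordinates $(t_D,w)$ in an open box. Here $w$ can be any selection of the variables $x_i$ and $t_d$, $d\in A$, that forms a coordinate system on $V^A$. If every $C^1$ curve in $S$ is constant, then $V^A=0$.*

*Proof.* If $y^\top J_A(p(u))=0$, then Lemma 3(b) gives $y^\top E=0$ and $y^\top B_d=y^\top C_d=0$ for $d\in A$. Thus $y^\top\Phi$ depends only on $t_D$. Form $\Phi_1$ from a basis of this left kernel and $\Phi_2$ from a complement. At $u$, the Jacobian of $\Phi_2$ with respect to $(x,t_A)$ has full row rank and kernel $V^A$. The implicit function theorem gives the coordinates.

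Suppose that every $C^1$ curve in $S$ is constant and that $V^A\ne0$. Varying $w_1$ does not leave $Z\cap Y$, so it does not change $x$. Hence $w_1$ is one of the $t_d$. Fixing it at its value in $u$ does not change $\pi(Z\cap Y)$, which contains a portion. This contradicts Lemma 2(b). $\square$

### 4.3. The dimension bound

We use the following result of Basu, Pollack, and Roy [1]. On a fixed real algebraic set of dimension $e$, any $s\ge1$ affine functions realize $O(s^e)$ sign vectors, with a constant that does not depend on the functions.

**Theorem 2.** *Let $S\subset\mathbb R^n$ be nonempty and compact, and suppose that every $C^1$ curve in $S$ is constant. Then some portion of $S$ has upper box dimension at most $\lfloor m_1(S)/2\rfloor$.*

*Proof.* Apply Lemmas 2–4 to a formulation of least size. We have $V^A=0$. After shrinking, $G$ is bounded and $x$ is a Lipschitz function of $t_D$ on $G$. We bound the upper box dimension of $\pi(G)$ in two ways.

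First, choose a maximal set of independent rows of $J$ at a point of $G$. Near this point, the corresponding equations define a $C^1$ manifold that contains $Z$ and has dimension $\dim V=\dim V_D$. After shrinking, $\pi(G)$ therefore has upper box dimension at most $\dim V_D$.

Second, the projection of $W$ to $\mathbb R^D$ is semialgebraic of dimension $e=\dim(T_pW)_D$. It thus lies in an algebraic set of dimension $e$. Cut a bounding box of $t_D(G)$ by the $O(1/\varepsilon)$ hyperplanes $t_d=j\varepsilon$. Since $f_d'$ is strictly monotone, the signs of $p_d-f_d'(j\varepsilon)$ determine the grid cell containing $t_D$. By [1], only $O(\varepsilon^{-e})$ cells are met. So $\pi(G)$ has upper box dimension at most $e$.

By Lemma 3(c), one of the two bounds is at most $\lfloor m/2\rfloor$. Finally, $\pi(G)$ contains a portion. $\square$

## 5. The Sharp Lower Bound under Assumption 2

Let $n=k+1$ and $x=(x',x_n)$. In this section $S$ is the graph of a continuous function $F:[0,1]^k\to\mathbb R$ of one of two types.

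**(R)** We have $k\ge1$ and $F(x')=\sum_{i=1}^k\varphi_{\alpha_i}(x_i)$. Here $0<\alpha_1<\dots<\alpha_k<\frac12$, and

$$
\varphi_\alpha(s)=\sum_{j\ge0}2^{-\alpha j}\operatorname{dist}(2^js,\mathbb Z)
$$

is the Takagi–Landsberg function.

**(T)** We have $k\ge2$, and $F$ is smooth on $(0,1)^k$. No nonzero polynomial in finitely many of the derivatives $\partial^\gamma F$, $|\gamma|\ge0$, vanishes on a nonempty open set.

We first show that a formulation of size at most $2n+1$ would make the auxiliary variables smooth functions of $x$ on a piece. A unique continuation argument then forces $S$ to have interior points.

### 5.1. Properties of the two types

**Lemma 5.** *In case (R), the following holds.*

*(a) If $a$ is a dyadic rational, then $\varphi_{\alpha_i}(a+h)-\varphi_{\alpha_i}(a)\ge|h|^{\alpha_i}/5$ for all sufficiently small $|h|$.*

*(b) Every $C^1$ curve in $S$ is constant.*

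*(c) Every portion of $S$ has upper box dimension greater than $n-\frac12$.*

*Proof.* (a) All but finitely many terms of the series vanish at $a$ and are nonnegative. The others change by $O(|h|)$. The term with $2^{-j-2}<|h|\le2^{-j-1}$ contributes at least $|h|^{\alpha_i}/4$.

(b) The estimate $\sum_j2^{-\alpha j}\min\{2^j|h|,1\}=O(|h|^\alpha)$ shows that $\varphi_\alpha$ is $\alpha$-Hölder. For a nonconstant $C^1$ curve in $S$, let $i\le k$ be the first index for which $x_i$ is nonconstant. Choose a time at which $x_i$ is dyadic and has nonzero derivative. Over a time increment $h$, the $i$th summand of $F$ grows by at least a positive multiple of $|h|^{\alpha_i}$. Earlier summands are constant, and later ones change by $o(|h|^{\alpha_i})$. So $x_n$ is not differentiable, a contradiction.

(c) On a dyadic interval of length $\varepsilon$, the value of $\varphi_\alpha$ at the midpoint exceeds the mean of its endpoint values by $\varepsilon^\alpha/2$. Thus $F$ oscillates by at least $\varepsilon^{\alpha_1}/2$ on every dyadic cube of side $\varepsilon$. Every portion therefore meets at least a constant multiple of $\varepsilon^{-k}\varepsilon^{\alpha_1-1}$ grid cubes. Its dimension is at least $n-\alpha_1$. $\square$

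**Lemma 6.** *In case (T), let $\Sigma$ be dense in a nonempty open subset of $(0,1)^k$. There are no rational maps $\varrho_r$ in $O(r^{k-1})$ variables, $r\ge1$, such that $(\partial^\gamma F(a))_{|\gamma|\le r}$ is a value of $\varrho_r$ for all $a\in\Sigma$ and all $r$.*

*Proof.* For large $r$, the $\binom{r+k}{k}$ components of $\varrho_r$ outnumber its variables. They satisfy a nontrivial polynomial relation. The derivatives of $F$ satisfy this relation on $\Sigma$ and hence on an open set, contrary to (T). $\square$

### 5.2. Elimination of the auxiliary variables

Fix a formulation of $S$ that satisfies Assumption 2, and keep the objects of Lemmas 2 and 3. We shrink $G$ so that $x'\in(0,1)^k$ on $G$, and we work in a neighborhood where this remains true.

Let $R$ be the real polynomial ring in the symbols $x_i$, $t_d$, and $y_{d,j}$, $j\ge0$. We evaluate its elements as functions of $(x,t)$ by substituting $y_{d,j}=f_d^{(j)}(t_d)$. The *order* of an element is the largest $j$ that occurs in it.

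**Lemma 7.** *After shrinking $G$, there is a manifold $M$ with $G\subset M\subset O$, defined in an open set by elements of $R$ with independent gradients, such that the following holds.*

*(a) If $P\in R$ vanishes on a piece $G'\subset G$, then its differential vanishes on $T_uM$ for all $u\in G'$.*

*(b) For all $u\in G$, we have $T_uM\subset V$ and $\dim(T_uM)_D\le|D|/2$.*

*Proof.* Among the manifolds of this form that contain a piece inside $G$, choose one of least dimension. Open sets are admitted, so one exists. If (a) failed at $u$, adding the equation $P=0$ near $u$ would reduce the dimension.

Applying (a) to the components of $\Phi$ gives $T_uM\subset V$. Applying it to the polynomials in the slopes that define $W$ gives $(f_d''(t_d)v_d)_d\in T_{p(u)}W$ for all $v\in T_uM$. Since $f_d''\ne0$, the dimension of $(T_uM)_D$ is bounded by both summands in Lemma 3(c). $\square$

Suppose that some of the variables $x_i,t_d$ are coordinates on $M$, and let $\Delta\in R$ be the complementary Jacobian minor of the defining equations. By Cramer's rule and the chain rule, partial differentiation in these coordinates is given by derivations of $R[1/\Delta]$. Above a fixed order, each differentiation raises the order by at most one. Repeated use of Lemma 7(a) shows:

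$$
\text{If }P\in R[1/\Delta]\text{ vanishes on }G,\text{ then so do all its derivatives along }M. \tag{4}
$$

This remains true after any further shrinking.

**Proposition 1.** *If $m\le2n+1$, then $\pi:M\to\mathbb R^n$ is a local diffeomorphism at some point of $G$.*

*Proof in case (R).* Lemmas 4 and 5(b) give $V^A=0$. By Lemma 7(b), $\dim M\le n$. Suppose that $\pi|_M$ has rank less than $n$ at every point of $G$.

Cover a relatively compact piece by $O(\rho^{-n})$ coordinate balls of radius $\rho$ centered in $G$. By Taylor's theorem, the image of each ball lies within $O(\rho^2)$ of an $(n-1)$-dimensional disc of radius $O(\rho)$. It can thus be covered by $O(\rho^{-(n-1)})$ balls of radius $\rho^2$. Hence a portion has upper box dimension at most $(2n-1)/2$, contrary to Lemma 5(c).

*Proof in case (T).* We proceed in three steps.

*(i) The map $\pi|_M$ has rank $n$ at some point of $G$.* Suppose not. The projection of $G$ to the $x'$-space contains an open set. By Sard's theorem, it contains a regular value of the map $x'$ on $M$. After shrinking, $M$ therefore has coordinates $(x',\tau)$, where $\tau$ is a possibly empty list of the other variables. Write $x_n=\psi(x',\tau)$ on $M$. The rank assumption gives $\partial_\tau\psi=0$ on $G$.

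We claim that all derivatives of $g=\psi-F(x')$ vanish on $G$. For derivatives involving $\tau$, this follows from (4). For the others we use induction, starting from $g=0$ on $G$. Let $h=\partial_{x'}^\gamma g$ vanish on $G$, and suppose that $\nabla_{x'}h\ne0$ at a point of $G$. Near this point, $\{h=0\}$ is a hypersurface of $M$ that contains a piece. Since $\partial_\tau h=0$ on the piece, all its points are critical for the map $x'$ on the hypersurface. By Sard's theorem, the piece projects to a null set in $\mathbb R^k$. This contradicts Lemma 2(a) and proves the claim.

Thus $\partial^\gamma F=\partial^\gamma_{x'}\psi$ on $G$. For $|\gamma|\le r$, the right-hand sides are fixed rational functions of $O(r)$ symbols. This contradicts Lemma 6.

*(ii) At every $u\in G$, we have $\pi(V^A)=0$.* Suppose not. By Lemma 4, the vectors of $V^A$ are tangent to curves in $Z$, so their projections are tangent to the graph $S$. Hence one of $x_1,\dots,x_k$, say $x_1$, is nonzero on $V^A$. We may take $w_1=x_1$ in Lemma 4. Write the coordinates on $Y$ as $(x_1,\theta)\in I\times\Theta$, and shrink $G$ into $Y$.

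Since $\theta$ includes $t_D$, we have $I\times\theta(G)\subset Z$. The smooth function $g=x_n-F(x')$ therefore vanishes on $I\times\theta(G)$.

Choose a smooth submanifold $N\subset\Theta$ of least dimension that contains the $\theta$-image of a piece inside $G$, and shrink $G$ to that piece. As in Lemma 7, every smooth function on $N$ that vanishes on $\theta(G)$ has zero differential there. By iteration, all its derivatives vanish there. Applying this to the functions $\partial_{x_1}^jg(x_1,\cdot)$ shows that $g|_{I\times N}$ vanishes to infinite order on $G$.

Let $a$ be a regular value of $x':I\times N\to\mathbb R^k$ that lies in the image of $G$. By Sard's theorem, these values are dense in some open set. Through a point of $G$ above $a$, choose a smooth map $\eta\mapsto\theta(\eta)\in N$ of $k-1$ variables such that $(x_1,\eta)\mapsto x'$ is a local diffeomorphism. Then $(x_1,\eta)\mapsto x$ parametrizes the graph of a function with the same Taylor series at $a$ as $F$.

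We compute the derivatives of this function up to order $r$ by implicit differentiation of $\Phi_2=0$, the chain rule, and the inverse function theorem. They are rational functions, independent of $a$, of the following data:

- the base point and the $O(r)$ numbers $f_d^{(j)}(t_d)$ with $j\le r$;
- the $O(r^{k-1})$ derivatives of $\theta(\eta)$ of order at most $r$.

This again contradicts Lemma 6.

*(iii) Conclusion.* Take $u$ from (i). By (ii), $\pi(v)$ depends only on $v_D$ for $v\in V$. Together with Lemma 7(b), this gives

$$
n\le\dim(T_uM)_D\le|D|/2\le n+\tfrac12 .
$$

So $\dim(T_uM)_D=n$ and $|A|\le1$.

If $V^A\ne0$, then $A=\{d\}$ and, by (ii), the column $B_d+p_dC_d$ vanishes at $p(u)$. By Lemma 3(a), it vanishes on all of $p(G)$. Since $t_d$ is nonconstant on $G$ and $f_d'$ is injective, $B_d=C_d=0$. Then $\Phi$ does not depend on $t_d$. Fixing $t_d$ in a box around $u$ contradicts Lemma 2(b).

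Hence $V^A=0$ and $\dim M=n$. $\square$

### 5.3. Unique continuation

**Theorem 3.** *Let $S\subset\mathbb R^n$ be the graph of a function of type (R) or (T). Then $m_2(S)=2n+2$.*

*Proof.* The upper bound is Theorem 1. Suppose that $m\le2n+1$. By Proposition 1 and Lemma 2(a), we may shrink and then identify $M$ with an open set $U\subset\mathbb R^n$ and $G$ with $S\cap U$. Each $t_d$ is now a smooth function of $x\in U$. We show that $\Phi$ vanishes on a nonempty open subset of $U$.

*Step 1: Vector fields.* We choose a constant vector $\xi\in\mathbb R^n$, not parallel to the $x_n$-axis, such that $\partial_\xi t_d\ne0$ for all $d$ at some point of $G$.

In case (R), $\nabla t_d$ cannot vanish on a piece. Otherwise Sard's theorem would make $t_d$ constant on the connected graph over a small open cube, which is itself a piece. So all gradients are nonzero at some point of $G$, and a generic $\xi$ works.

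In case (T), no $t_d$ is constant on a portion in $U$. Hence all functions $t_d|_S$ have nonzero differential at some point of $G$. We take for $\xi$ a generic tangent vector of $S$ at that point.

Shrink $U$ so that $a_d:=\partial_\xi t_d$ has no zero, and define

$$
\mu_d=\frac{\partial_nt_d}{a_d},\qquad X_d=\partial_n-\mu_d\partial_\xi .
$$

In case (T), $X_d(x_n-F(x'))=1$ at the chosen point. We shrink $U$ so that this expression exceeds $\frac12$ throughout $U$.

*Step 2: A closed system of differential inequalities.* Multiply $\Delta$ by the numerators of the $a_d$; property (4) persists. Let $R_r$ be the ring of polynomials of order at most $r$, with $\Delta$ inverted. For some $r_0$, the elements $a_d$, $1/a_d$, and $\mu_d$ lie in $R_{r_0}$. For $r\ge r_0$ and $P\in R_r$, the chain rule gives

$$
\begin{aligned}
\partial_\xi P&\in\sum_da_d\frac{\partial P}{\partial y_{d,r}}\,y_{d,r+1}+R_r,\\
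\partial_nP&\in\sum_d\mu_da_d\frac{\partial P}{\partial y_{d,r}}\,y_{d,r+1}+R_r .
\end{aligned} \tag{5}
$$

Let $I_r\subset R_r$ be the ideal of elements that vanish on $G$. By (4), both derivations map $I_r$ into $I_{r+1}$.

Put $r_1=r_0+m+1$. Since $R_{r_1}$ is Noetherian, we can shrink $G$ until further shrinking no longer enlarges $I_{r_1}$. Then $I_r$ is prime for $r_0\le r\le r_1$. Indeed, if $P_1P_2\in I_r$ and $P_1\notin I_r$, then $P_2$ vanishes on a piece and hence belongs to $I_r$.

Let $\mathbb K_r$ be the fraction field of $R_r/I_r$. These fields form an increasing chain. For $P\in I_r$, define

$$
\sigma_r(P)=\Big(\frac{\partial P}{\partial y_{d,r}}\bmod I_r\Big)_{d=1}^m\in\mathbb K_r^m ,
$$

and let $L_r$ be the $\mathbb K_r$-span of these vectors. The map $\sigma_r$ is $R_r$-linear on $I_r$. Thus every element of $L_r$ has the form $\sigma_r(P)/P^*$ with $P\in I_r$ and $P^*\in R_r\setminus I_r$.

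By (5), for $r_0<r\le r_1$,

$$
\operatorname{diag}(a_d)\,L_{r-1}\subset L_r,\qquad \operatorname{diag}(\mu_da_d)\,L_{r-1}\subset L_r .
$$

The dimensions of the $L_r$ are therefore nondecreasing. They lie between $0$ and $m$, so we can fix $r$ with $\dim L_{r-1}=\dim L_r$. Then $\operatorname{diag}(a_d)L_{r-1}$ spans $L_r$. The second inclusion now shows that $L_r$ is invariant under $\operatorname{diag}(\mu_d)$.

Group the indices $d$ into classes according to the value of $\mu_d$ in $\mathbb K_r$. By Lagrange interpolation, $L_r$ is invariant under the coordinate projection onto each class.

Let $P_1,\dots,P_s$ generate $I_r$. Write the component of $\sigma_r(P_i)$ in the class $\kappa$ as $\sigma_r(P_{i,\kappa})/P^*$, with $P_{i,\kappa}\in I_r$ and a common denominator $P^*\notin I_r$. Let $\Psi_1,\dots,\Psi_\nu$ be the list of all elements

$$
P_{i,\kappa}\qquad\text{and}\qquad P^*P_i-\sum_\kappa P_{i,\kappa}.
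$$

Each $\sigma_r(\Psi_j)$ is zero or supported in a single class. Shrink $U$ around a point of $G$ so that $P^*$ has no zero. On $U$, every element of $I_r$ is then a combination of the $\Psi_j$ with smooth coefficients. In particular, this holds for the components of $\Phi$.

For each $j$, choose an index $d(j)$ in a class that supports $\sigma_r(\Psi_j)$. By (5),

$$
X_{d(j)}\Psi_j=\sum_da_d(\mu_d-\mu_{d(j)})\frac{\partial\Psi_j}{\partial y_{d,r}}\,y_{d,r+1}+\tilde P_j,\qquad \tilde P_j\in R_r .
$$

The coefficient of each $y_{d,r+1}$ lies in $I_r$ by the choice of $d(j)$. The left-hand side vanishes on $G$ by (4). So $\tilde P_j\in I_r$ as well. On every compact subset of $U$ there is thus a constant $\Gamma$ with

$$
|X_{d(j)}\Psi_j|\le\Gamma\max_i|\Psi_i|\qquad(j=1,\dots,\nu). \tag{6}
$$

*Step 3: Propagation from the graph.* Choose $x^*=(a,F(a))\in G$, where $a$ has dyadic coordinates in case (R). Define

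$$
\ell(x)=
\begin{cases}
x_n-F(a)-\beta^\top(x'-a)&\text{in case (R)},\\
x_n-F(x')+|x'-a|^2&\text{in case (T)}.
\end{cases}
$$

In case (R), choose $\beta$ so that $\partial_\xi\ell=0$. This is possible because $\xi$ is not vertical, and it gives $X_d\ell=1$. By Lemma 5(a) in case (R), and by Step 1 in case (T), there is a closed ball $\mathcal B\subset U$ centered at $x^*$ on which

$$
X_d\ell\ge\tfrac12\quad\text{for all }d,\qquad \ell(x)\ge x_n-F(x')+|x'-a|^2 .
$$

For $h>0$, consider the compact set

$$
\Omega_h=\{x\in\mathcal B:x_n\ge F(x'),\ \ell(x)\le h\}.
$$

It has interior points, we have $\ell\ge0$ on it, and it shrinks to $\{x^*\}$ as $h\to0$. Let $\Gamma$ be the constant in (6) for $\mathcal B$. Fix $h$ such that $2h\Gamma<1$ and $\Omega_h$ lies in the interior of $\mathcal B$.

Follow the field $-X_{d(j)}$ from any point of $\Omega_h$. The function $\ell$ decreases at rate at least $\frac12$, so the trajectory can leave $\Omega_h$ only through the graph. It therefore reaches $G$ within time $2h$, and stays in $\Omega_h$ until then. Since $\Psi_j=0$ on $G$, integrating (6) gives

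$$
\max_j\max_{\Omega_h}|\Psi_j|\le2h\Gamma\max_j\max_{\Omega_h}|\Psi_j| .
$$

All $\Psi_j$ vanish on $\Omega_h$, and hence so does $\Phi$. Since $M\subset O$, we obtain $\Omega_h\subset\pi(Z)\subset S$. This is impossible, because a graph has no interior points. $\square$

## 6. Applications

### 6.1. General continuous MINLPs

The feasible set of an MINLP with $n$ bounded variables and continuous equality and inequality constraints is compact. If the objective is linear, Theorem 1 turns the problem into an instance of (1) with $2n+2$ nonlinear equalities, whatever the number of original constraints. A continuous objective costs one more variable, and thus two more equalities.

For a feasible instance of (1) and a tolerance $\varepsilon>0$, the algorithm of [5] terminates after finitely many iterations [5, Theorem 2]. Its output satisfies the linear constraints, has squared distance at most $\varepsilon$ from each graph, and has objective value at most the optimum. Apply it to (2) for a nonempty $S$ and let $\varepsilon\to0$. Every accumulation point of the outputs is feasible for (2), so its $x$-part is a global minimizer over $S$.

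This is a statement about the scope of the model. Evaluating $e_K$ requires detailed knowledge of $S$, and we do not estimate how small $\varepsilon$ must be for a given accuracy in $x$.

### 6.2. Worst-case sizes

Let $K\subset[0,1]$ be a central Cantor set of dimension greater than $1-1/n$. The set $K^n$ is totally disconnected, and all its portions have dimension greater than $n-1$. Theorem 2 gives $m_1(K^n)\ge2n$. Applying Example 1 in each coordinate, we obtain

$$
m_1(K^n)=m_2(K^n)=2n .
$$

Together with Example 1 and Theorems 1 and 3, this proves the following.

**Corollary 1.** *With maxima taken over all compact $S\subset\mathbb R^n$,*

$$
\max_Sm_2(S)=\begin{cases}2,&n=1,\\2n+2,&n\ge2,\end{cases}
\qquad\qquad 2n\le\max_Sm_1(S)\le2n+2 .
$$

### 6.3. An analytic constraint of maximal size

Ostrowski [13] proved that the function

$$
\zeta(x,s)=\sum_{j\ge1}\frac{x^j}{j^s}
$$

satisfies no nontrivial algebraic partial differential equation. By analyticity, it satisfies none on any open subset of $[0,\frac12]\times[0,1]$. After rescaling this rectangle, $\zeta$ is of type (T). Under Assumption 2, the constraint $y=\zeta(x,s)$ on this rectangle therefore needs exactly eight nonlinear equalities. No compact subset of $\mathbb R^3$ needs more.

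## 7. Conclusions

With auxiliary variables, the model of [5] describes exactly the compact sets. A single smooth concave function can carry all information about the set, while the other $2n+1$ functions and the linear constraints stay fixed. For smooth functions with nowhere vanishing second derivative and $n\ge2$, the total of $2n+2$ cannot be reduced, even with bounded integer variables.

Under Assumption 1 alone and for $n\ge2$, we have not decided whether the worst-case size is $2n$, $2n+1$, or $2n+2$. The proof of Theorem 3 uses both higher derivatives and nonvanishing curvature. It would also be useful to know which sets have short formulations whose functions can be evaluated efficiently.
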